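\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb E_n}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\Cc}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Bc}{\mathcal B}
\newcommand{\En}{\mathcal E}
\newcommand{\Rad}{\mathfrak R_n}
\newcommand{\eopt}{\varepsilon_{\rm opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Policy Improvement with Valid Instruments:\\
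A Proof from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Syrgkanis (2026) showed that, when an instrument only partially
identifies a structural response, the minimum-gradient-energy direction
always gives a nonnegative first-order policy improvement. We prove their
main theorem in full from one inequality between two arbitrary feasible
gradients. The inequality is an inner-product form of a classical estimate
of Beppo Levi, and it follows from expanding one square. It gives the
improvement guarantee immediately, and then the existence, uniqueness and
stability of the selected direction. Neither the projection theorem nor a
first-order optimality condition is used. We also give a shorter and more
elementary proof of their finite-sample guarantee. It needs no peeling,
and a brief induction replaces the concentration inequalities on which
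the original proof relies.
\end{abstract}

\section{Introduction}

Suppose that we wish to nudge an endogenous treatment $X$ in a direction
$a(X)$. The first-order effect on the mean outcome is
$I(a)=\E[\nabla g(X)^{\mathsf T}a(X)]$, where $g$ is the structural
response. A valid instrument may tell us only that $g$ belongs to a convex
set $\Cc$. Let $\En(h)=\E\norm{\nabla h(X)}^2$ be the gradient energy of a
response, and let $\kappa$ be its infimum over $\Cc$. The main result of
\citet[Theorem~5.2]{ls} says that the gradients of near-minimizers
converge to a direction $a_\star$ with $I(a_\star)\ge\kappa$, and it
bounds the loss from using a near-minimizer instead.

Their proof follows the textbook order. It obtains $a_\star$ from the
Hilbert projection theorem, derives a variational inequality at $a_\star$,
and transfers that inequality to the other feasible responses.
\emph{Can the guarantee be proved directly, before any minimizer has been
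found?}

\paragraph{One inequality for all feasible responses.}
It can. For every $h\in\Cc$, evaluating the energy at a weighted average
of $g$ and $h$ gives
\begin{equation}\label{eq:intro}
 I(\nabla h)\ge\kappa-\sqrt{(\En(g)-\kappa)(\En(h)-\kappa)}.
\end{equation}
So near-minimizers strictly improve the policy whenever $\kappa>0$. The
same bound holds for any two feasible responses, and it forces two
near-minimizers to have nearby gradients. This produces $a_\star$, and
substituting $a_\star$ back into the bound gives the remaining claims.

The textbook route makes two separate convexity arguments: a midpoint
argument inside the projection theorem, and a derivative along a segment.
We make one, and we cite nothing beyond the completeness of $L^2$ and
the Cauchy--Schwarz inequality.

\paragraph{Finite-sample policy improvement.}
The empirical counterpart of the main theorem
\citep[Theorem~6.7]{ls} has a much longer proof. It combines Bousquet's
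inequality, the bounded differences inequality, two contraction
principles and a union bound over dyadic radii. We prove all four of its
bounds from one deviation lemma, used at two radii. The concentration
step is proved from scratch, and vector contraction is the only cited
result. The constants are explicit, and the $\log\log n$ term in the
confidence adjustment is no longer needed.

\paragraph{Organization.}
Section~\ref{sec:example} illustrates \eqref{eq:intro}, and
Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:setup} fixes notation. Section~\ref{sec:population}
contains the whole proof of the main theorem. Section~\ref{sec:sample}
states the finite-sample theorem, which is proved in
Appendix~\ref{app:sample} independently of Section~\ref{sec:population}.

\section{An Illustrative Example}\label{sec:example}

In the example of \citet[Section~2]{ls}, the treatment is uniform on
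$(0,\pi)$, and the feasible responses can be written as
\[
 h_s(x)=(\tfrac85-s)\cos x+(\tfrac25+s)\cos2x,\qquad s\in\R.
\]
Orthogonality of the sine functions gives
$\E[h_s'(X)h_t'(X)]=\frac85+\frac52st$. Hence $\kappa=\frac85$ and
$\En(h_s)-\kappa=\frac52s^2$. In this family, \eqref{eq:intro} is just the
statement $st\ge-|s||t|$. It is an equality when the true and the selected
responses lie on opposite sides of the minimizer $h_0$.

The true response has $s=-\frac75$, and the response of least $L^2$ norm
has $s=\frac35$. For this pair the right side of \eqref{eq:intro} is
$\frac85-\frac{21}{10}=-\frac12$. This is exactly the harmful effect that
Lin and Syrgkanis compute, so the bound is sharp.

\section{Related Work}\label{sec:related}

Both theorems proved here, and their formulation, are due to \citet{ls}.
Our arguments draw on three older lines of work.

\paragraph{Minimum-norm points.}
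The distance estimate \eqref{eq:levi} below is known as Beppo Levi's
inequality. It is usually stated for subspaces, and it goes back to the
work of \citet{levi} on the Dirichlet principle. Its use in constructing
orthogonal projections is classical \citep{riesz}. The standard treatment
of convex sets is in \citet[Theorem~3.16]{bc}. Our
Lemma~\ref{lem:pair} is algebraically equivalent to \eqref{eq:levi}, and
we do not claim it as a new inequality. Our observation is that its
inner-product form is itself the policy guarantee, and that it carries
the whole theorem. The safety of the minimum-norm point of a convex set
also underlies the maximin effects of \citet[Theorem~1]{mb}.

\paragraph{Localization.}
Rescaling a star-shaped class to a single radius is a standard device;
see \citet{bbm} and the exposition of \citet{vdl}. We apply it to the two
homogeneous losses of the policy problem. The comparison with an
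empirically feasible approximation of $g$, and the use of the vector
contraction inequality of \citet{maurer}, follow \citet{ls}.

\paragraph{Concentration of suprema.}
Lemma~\ref{lem:exp} is a form of the inequality of \citet{talagrand},
whose sharp version is due to \citet{bousquet}. Proofs of concentration by
induction over coordinates go back to Talagrand and to \citet{maurey}.
The closest precedent we know is \citet{samson}, who derives deviation
bounds for suprema from infimum-convolution inequalities. We know no
reference for the particular interpolation used here, but the inequality
it proves is not new.

\section{Problem Statement and Preliminaries}\label{sec:setup}

We work in the model of \citet{ls}. An observation is $W=(X,Z,Y)$, where
$X\in\R^d$, the variables $Y$ and $g(X)$ are square integrable, and
\[
 Y=g(X)+U,\qquad \E[U\mid Z]=0.
\]
The gradient is a linear map $D$ from a linear space
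$\mathbb V\subseteq L^2(P_X)$ to $L^2(P_X;\R^d)$. The response $g$ belongs
to a convex set $\V\subseteq\mathbb V$. We write $\ip\cdot\cdot$ and
$\norm\cdot_2$ for the population $L^2$ inner product and norm, and
$\norm\cdot$ for the Euclidean norm.

\begin{definition}[Feasible set, first-order effect and energy]
With $Th=\E[h(X)\mid Z]$, let
\[
 \Cc=\{h\in\V:Th=Tg\},\qquad I(a)=\ip{Dg}{a},\qquad
 \En(h)=\norm{Dh}_2^2,\qquad \kappa=\inf_{h\in\Cc}\En(h).
\]
\end{definition}

Let $A$ be the closure of $D\Cc$ in $L^2(P_X;\R^d)$. It contains $Dg$, and
it is convex because $T$ and $D$ are linear. By continuity, $\kappa$ is
also the infimum of $\norm u_2^2$ over $A$. We can therefore define the
\emph{excess} of a point $u\in A$ by
\[
 e(u)=\sqrt{\norm u_2^2-\kappa}.
\]

\section{Policy Improvement from a Pairwise Inequality}
\label{sec:population}

Two points of small excess must be well aligned, since otherwise some
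average of them would have energy below $\kappa$. To make this precise, we
weight each point by the excess of the other.

\begin{lemma}[Pairwise inequality]\label{lem:pair}
For all $u,v\in A$,
\begin{equation}\label{eq:pair}
 \ip uv\ge\kappa-e(u)\,e(v).
\end{equation}
\end{lemma}

\begin{proof}
Take $s>e(u)$ and $t>e(v)$. Since $(tu+sv)/(s+t)\in A$,
\begin{align*}
 0\le\norm{tu+sv}_2^2-\kappa(s+t)^2
 &=t^2e(u)^2+s^2e(v)^2+2st\,(\ip uv-\kappa)\\
 &\le2st\,(st+\ip uv-\kappa).
\end{align*}
Thus $\ip uv\ge\kappa-st$ for all such $s$ and $t$.
\end{proof}

Taking $u=Dg$ and $v=Dh$ gives \eqref{eq:intro}. We now deduce the full
statement of \citet[Theorem~5.2]{ls}.

\begin{theorem}[Minimum-gradient-energy direction]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] The set $A$ has a unique element $a_\star$ of minimum norm, and
$\norm{a_\star}_2^2=\kappa$. If $h_j\in\Cc$ and $\En(h_j)\to\kappa$, then
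$Dh_j\to a_\star$ strongly in $L^2(P_X;\R^d)$.

\item[(ii)] Every $h\in\Cc$ satisfies
\[
 \ip{a_\star}{Dh}\ge\kappa,\qquad
 \En(h)\ge\kappa+\norm{Dh-a_\star}_2^2.
\]
In particular, $I(a_\star)\ge\kappa\ge0$.

\item[(iii)] Every $h\in\Cc$ satisfies
\[
 I(Dh)\ge I(a_\star)-\sqrt{(\En(g)-\kappa)(\En(h)-\kappa)}.
\]
Hence $I(Dh)>0$ whenever $(\En(g)-\kappa)(\En(h)-\kappa)<\kappa^2$, which
covers all sufficiently accurate near-minimizers if $\kappa>0$. If
$\En(g)=\kappa$, then $I(Dh)\ge\kappa$ for all $h\in\Cc$.

\item[(iv)] Suppose that each $c\in A$ admits a $t_c>0$ with
$a_\star-t_c(c-a_\star)\in A$. Then $I(a_\star)=\kappa$, both displayed
inequalities in (ii) are equalities, and
\[
 |I(Dh)-\kappa|\le\sqrt{(\En(g)-\kappa)(\En(h)-\kappa)}
 \qquad(h\in\Cc).
\]
The hypothesis holds if $a_\star$ is in the relative algebraic interior of
$A$, if it is in the relative norm interior of $A$, or if $A$ is affine.

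\item[(v)] If $\V$ is linear, then $A$ is affine and
$a_\star=Dg-\Pi_MDg$, where $\Pi_M$ is the orthogonal projection onto the
closure $M$ of $D(\V\cap\ker T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i) and (ii).} For $u,v\in A$, Lemma~\ref{lem:pair} gives
\begin{equation}\label{eq:levi}
 \norm{u-v}_2^2=e(u)^2+e(v)^2-2(\ip uv-\kappa)\le\bigl(e(u)+e(v)\bigr)^2.
\end{equation}
Choose a sequence in $A$ whose excess tends to zero. By \eqref{eq:levi} it
is Cauchy, and its limit $a_\star\in A$ has $e(a_\star)=0$. Setting
$u=a_\star$ in \eqref{eq:pair} and \eqref{eq:levi} gives
\begin{equation}\label{eq:star}
 \ip{a_\star}v\ge\kappa,\qquad \norm{v-a_\star}_2\le e(v)\qquad(v\in A).
\end{equation}
This contains (ii). The second bound also gives uniqueness and the
convergence of every minimizing sequence.

\emph{(iii).} Since $\norm{a_\star}_2^2=\kappa$,
\begin{equation}\label{eq:split}
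 I(Dh)-I(a_\star)
 =\bigl(\ip{a_\star}{Dh}-\kappa\bigr)+\ip{Dg-a_\star}{Dh-a_\star}.
\end{equation}
By \eqref{eq:star} and Cauchy--Schwarz, the first term is nonnegative and
the second is at most $e(Dg)e(Dh)$ in absolute value. The stated
consequences follow from $I(a_\star)\ge\kappa$.

\emph{(iv).} At $v=a_\star-t_c(c-a_\star)$, the first bound in
\eqref{eq:star} reads $\ip{a_\star}c\le\kappa$. So $\ip{a_\star}c=\kappa$
for all $c\in A$. The identity in \eqref{eq:levi} then gives
$\norm{c-a_\star}_2=e(c)$, and \eqref{eq:split} gives the two-sided bound.
Each listed condition allows, by its definition, a short step from
$a_\star$ in the direction $a_\star-c\in A-A$.

\emph{(v).} Here $\Cc=g+(\V\cap\ker T)$, so $A=Dg+M=a_\star+M$. Thus
$Dg-a_\star\in M$. By (iv), $\ip{a_\star}\cdot$ is constant on $A$, so
$a_\star\perp M$. These two facts say that $\Pi_MDg=Dg-a_\star$.
\end{proof}

\section{Finite-Sample Policy Improvement without Peeling}
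\label{sec:sample}

Let $W_1,\dots,W_n$ be independent copies of $W$, and let $\Pn$ denote
their empirical average. The assumptions and the estimator are those of
\citet[Section~6]{ls}.

\begin{assumption}[Bounded classes and comparator]\label{ass:stat}
The class $\Hc\subseteq\V$ is deterministic, convex and contains zero. For
each $h\in\Hc$, the variables $|Y|$, $|h(X)|$ and $\norm{Dh(X)}$ are
almost surely at most one. The class $\F$ of functions of $Z$ is
deterministic, symmetric, star-convex about zero and bounded by one. Some
fixed $h^\circ\in\Hc$ satisfies
$\norm{h^\circ-g}_2^2+\norm{Dh^\circ-Dg}_2^2\le\epsilon^2$.
\end{assumption}

We use the usual measurability convention for empirical processes: each
supremum over a class can be computed on a countable subclass, as it can
under pointwise separability.

\begin{definition}[Complexities]\label{def:complexity}
For a class $\Bc$ of $\R^k$-valued functions of $W$ and independent
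Rademacher signs $\sigma_{ij}$, let
\[
 \Rad(\Bc,r)=\E\sup_{a\in\Bc,\ \norm a_2\le r}
 \Bigl|\frac1n\sum_{i=1}^n\sum_{j=1}^k\sigma_{ij}a_j(W_i)\Bigr|.
\]
Fix $0<\eta<1$ and $\ell\ge\log(5/\eta)$. Let $\Dc=\{Dh:h\in\Hc\}$, and
let $\delta>0$ satisfy $\Rad(\Dc,\delta)\le\delta^2$. Set
\[
 r_\Bc=\Rad(\Bc,1)+\sqrt{\ell/n}\quad(\Bc=\Dc,\F),\qquad
 \rho=\delta+\sqrt{\ell/n}.
\]
\end{definition}

\paragraph{The estimator.}
Given a tolerance $\tau_n$, let
\[
 \Cc_n=\Bigl\{h\in\Hc:\sup_{f\in\F}\Pn[(Y-h(X))f(Z)]\le\tau_n\Bigr\}.
\]
Whenever $\Cc_n$ is nonempty, the measurable estimate $\widehat h$ belongs
to $\Cc_n$ and has variational gap at most $\eopt\ge0$, meaning that
\begin{equation}\label{eq:gap}
 \Pn[D\widehat h^{\mathsf T}(D\widehat h-Dh)]\le\eopt\qquad(h\in\Cc_n).
\end{equation}
Write $\En_n(h)=\Pn\norm{Dh(X)}^2$ for the empirical energy.

\begin{theorem}[Empirical policy improvement]\label{thm:sample}
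Let Assumption~\ref{ass:stat} hold, and let $\tau_n\ge17r_\F+\epsilon$.
With probability at least $1-\eta$, we have $h^\circ\in\Cc_n$ and
\begin{align}
 I(D\widehat h)&\ge\En(\widehat h)-34r_\Dc
   -\epsilon\sqrt{\En(\widehat h)}-\eopt,\label{eq:b1}\\
 I(D\widehat h)&\ge\En_n(\widehat h)-17r_\Dc-\epsilon-\eopt,
   \label{eq:b2}\\
 I(D\widehat h)&\ge\tfrac12\max\{\En(\widehat h),\En_n(\widehat h)\}
   -(68\rho)^2-\epsilon^2-\eopt.\label{eq:b3}
\end{align}
If $\eopt=O(\rho^2)$, the negative part of $I(D\widehat h)$ is therefore
$O(\delta^2+\ell/n+\epsilon^2)$.
\end{theorem}

The choice $\ell=\log\bigl(20(2+\lceil\frac12\log_2n\rceil)/\eta\bigr)$
recovers \citet[Theorem~6.7]{ls}, with \eqref{eq:b3} containing both of
their half-energy bounds. The proof is in Appendix~\ref{app:sample}. Its
idea is that the two relevant losses are homogeneous, of degrees one and
two. A deviation of at most $r^2/8$ on one ball of radius $r$ thus becomes
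a deviation of at most $\En(h)/8$ outside that ball. Half of the energy is
enough to absorb such errors.

\section*{Disclosure of AI Assistance}

This paper, including its proofs, was written by Claude, an AI system.

\appendix
\section{Proofs of Results in Section~\ref{sec:sample}}\label{app:sample}

\subsection{Empirical Process Lemmas}

The first lemma supplies all the concentration that we need. Its proof
removes the observations from an exponential moment one at a time. Each
one is replaced by three times an independent copy, which is averaged
inside the exponent.

\begin{lemma}[Exponential moment of a maximum]\label{lem:exp}
Let $F_1,\dots,F_n$ be independent mean-zero random vectors in $[-1,1]^m$
with $\E F_{ij}^2\le v$ for all $i,j$. Then $S=\max_j\sum_iF_{ij}$
satisfies
\[
 \log\E e^S\le3\,\E S+nv.
\]
\end{lemma}

\begin{proof}
For $0\le k\le n$ and $y\in\R^m$, let
$\Phi_k(y)=\E\max_j\bigl(y_j+3\sum_{i>k}F_{ij}\bigr)$. This function is
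convex and $1$-Lipschitz in the maximum norm, and
\[
 \Phi_n(y)=\max_jy_j,\qquad \Phi_{k-1}(y)=\E\,\Phi_k(y+3F_k),\qquad
 \Phi_0(0)=3\,\E S.
\]
Fix $k\ge1$ and $y$. Let $p_j$ be the probability that $j$ is the first
maximizing index in the definition of $\Phi_k(y)$. Using that same index
at $y+z$ shows that $\Phi_k(y+z)\ge\Phi_k(y)+p^{\mathsf T}z$ for all $z$.
Put
\[
 \xi=\Phi_k(y+F_k)-\Phi_k(y),\qquad \zeta=p^{\mathsf T}F_k.
\]
Then $-1\le\zeta\le\xi\le1$, so $\xi^2-\zeta^2\le2(\xi-\zeta)$. Also
$\E\zeta=0$, and $\E\zeta^2\le v$ by Jensen's inequality. Hence
$\E\xi^2\le v+2\,\E\xi$. Using $e^\xi\le1+\xi+\xi^2$, and then the
convexity of $\Phi_k$, we obtain
\[
 \log\E e^\xi\le3\,\E\xi+v\le\E\,\Phi_k(y+3F_k)-\Phi_k(y)+v.
\]
That is, $\E\exp\Phi_k(y+F_k)\le\exp(\Phi_{k-1}(y)+v)$. Apply this
conditionally on $F_1,\dots,F_{k-1}$, with $y=F_1+\dots+F_{k-1}$, for
$k=n,n-1,\dots,1$.
\end{proof}

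To bound expectations we use vector contraction
\citep[Theorem~3]{maurer}, in the following form. Let $\mathcal S$ be
countable, and let $\gamma_i:\mathcal S\to\R$ and
$\phi_i:\mathcal S\to\R^k$ satisfy
$\gamma_i(s)-\gamma_i(s')\le L\norm{\phi_i(s)-\phi_i(s')}$ for all $s,s'$.
Then, for independent Rademacher signs,
\begin{equation}\label{eq:contraction}
 \E\sup_s\sum_i\sigma_i\gamma_i(s)
 \le\sqrt2\,L\,\E\sup_s\sum_{i,j}\sigma_{ij}\phi_i(s)_j.
\end{equation}

\begin{lemma}[Deviation on one ball]\label{lem:ball}
Let $\Bc$ be a class of functions of $W$ with values in the unit ball of
$\R^k$, and let $0\in\Bc$. For almost every $w$, let $\psi(w,\cdot)$ be
$2$-Lipschitz on that ball and vanish at zero. Write
$\psi_a(w)=\psi(w,a(w))$. If $r\ge\min\{1,\sqrt{\ell/n}\}$, then with
probability at least $1-e^{-\ell}$,
\[
 \Gamma:=\sup_{a\in\Bc,\ \norm a_2\le r}(\Pn-\E)\psi_a
 \le17\bigl(\Rad(\Bc,r)+r\sqrt{\ell/n}\bigr).
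\]
\end{lemma}

\begin{proof}
We have $|\psi_a(W)|\le2\norm{a(W)}\le2$, so $\Gamma\le4$. If
$r<\sqrt{\ell/n}$, then $r\ge1$ and $\ell>n$, and there is nothing to
prove. Otherwise let $\lambda=\sqrt{\ell/n}/r\le1$. The variables
$\lambda(\psi_a(W_i)-\E\psi_a)/4$ are centered, lie in $[-1,1]$, and have
variance at most $\lambda^2r^2/4=\ell/(4n)$. Lemma~\ref{lem:exp} extends
to countable classes by monotone convergence, so it applies to
$S=n\lambda\Gamma/4$. By Markov's inequality, $S\le3\,\E S+5\ell/4$ with
probability at least $1-e^{-\ell}$. Equivalently,
\[
 \Gamma\le3\,\E\Gamma+5r\sqrt{\ell/n}.
\]
Symmetrization (Jensen's inequality with an independent sample, followed
by random swaps) and \eqref{eq:contraction} give
\[
 \E\Gamma\le2\,\E\sup_{a\in\Bc,\ \norm a_2\le r}
 \frac1n\sum_i\sigma_i\psi_a(W_i)\le4\sqrt2\,\Rad(\Bc,r).
\]
Finally, $12\sqrt2<17$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}

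\begin{proof}
Set $r=136\rho$, and consider the losses
\[
 \psi^0(w,u)=(y-h^\circ(x))\,u,\qquad
 \psi^1(w,u)=Dh^\circ(x)^{\mathsf T}u,\qquad
 \psi^2(w,u)=-\norm u^2.
\]
Apply Lemma~\ref{lem:ball} to $\psi^0$ on $\F$ at radius $1$, and to
$\psi^1$ and $\psi^2$ on $\Dc$ at radii $1$ and $r$. Radius $1$ covers the
whole class. The five bounds hold together with probability at least
$1-5e^{-\ell}\ge1-\eta$, and we work on that event.

\emph{Feasibility.} For $f\in\F$, validity of the instrument gives
$\E\psi^0_f=\E[(g-h^\circ)(X)f(Z)]\le\epsilon$. Hence
$\Pn\psi^0_f\le\epsilon+17r_\F\le\tau_n$, and $h^\circ\in\Cc_n$.

\emph{Rescaling.} The class $\Dc$ is star-convex about zero and
$r\ge\delta$, so $\Rad(\Dc,r)\le(r/\delta)\Rad(\Dc,\delta)\le r\delta$.
The deviations at radius $r$ are therefore at most $17r\rho=r^2/8$. Given
$a\in\Dc$, put $t=r/\max\{r,\norm a_2\}\le1$. Then $ta\in\Dc$ and
$\norm{ta}_2\le r$. For $j=1,2$, homogeneity gives
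\[
 (\Pn-\E)\psi^j_a=t^{-j}(\Pn-\E)\psi^j_{ta}
 \le t^{-2}r^2/8\le(\norm a_2^2+r^2)/8.
\]
Write $E=\En(\widehat h)$ and $E_n=\En_n(\widehat h)$. Together with the
bounds at radius $1$, this shows that both deviations at $a=D\widehat h$
are at most
\[
 \Delta:=\min\{17r_\Dc,\ (E+r^2)/8\}.
\]

\emph{Improvement.} We use, in order, Cauchy--Schwarz, the bound for
$\psi^1$, and \eqref{eq:gap} at $h=h^\circ$:
\begin{align*}
 I(D\widehat h)&\ge\ip{Dh^\circ}{D\widehat h}-\epsilon\sqrt E\\
 &\ge\Pn[(Dh^\circ)^{\mathsf T}D\widehat h]-\Delta-\epsilon\sqrt E
 \ \ge\ E_n-\Delta-\epsilon\sqrt E-\eopt.
\end{align*}
The bound for $\psi^2$ says that $E_n\ge E-\Delta$. Since
$\Delta\le17r_\Dc$ and $E\le1$, we obtain \eqref{eq:b1} and \eqref{eq:b2}.
For \eqref{eq:b3}, substitute
\[
 E_n\ge\tfrac12\max\{E,E_n\}+\tfrac12E-\Delta,\qquad
 2\Delta\le\tfrac14E+(68\rho)^2,\qquad
 \epsilon\sqrt E\le\tfrac14E+\epsilon^2.
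\]
The final assertion follows from \eqref{eq:b3} and
$\rho^2\le2\delta^2+2\ell/n$.
\end{proof}

\end{document}
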